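# TrimNewton and a Commutator Inequality: Agnostic Learning of Kronecker-Factored Covariances at a Logarithmic Price

Claude

*Autonomous unpublished manuscript*

## Abstract

How many samples does it take to find a near-best Kronecker approximation of a covariance that is not itself a Kronecker product? We answer this up to logarithmic factors for Gaussian $n\times n$ matrices. An estimator that we call *TrimNewton* comes within $\varepsilon$ of the best KL divergence per entry using $O(\log n\cdot\log^2\kappa/\varepsilon)$ samples. Here $\kappa$ is the condition number of the best approximation, and the covariance is otherwise arbitrary. The proof rests on a commutator inequality, which shows that misspecification inflates the effective number of parameters by at most a factor $O(\log n)$. We also prove that neither $n$ nor $\kappa$ can be removed from the bound. In particular, the known guarantees for the well-specified model, which do not depend on $\kappa$, do not survive misspecification.

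## 1 Introduction

The covariance $H$ of a random $m\times n$ matrix is often too large to estimate or store, so it is replaced by a *Kronecker product* of two small factors. In statistics this is the matrix normal model, usually fitted with the flip-flop algorithm (Dutilleul, 1999). In deep learning, the same fit to the gradient covariance is used as a preconditioner (Lin et al., 2025).

The true $H$ is rarely a Kronecker product. The target is then the Kronecker product closest to $H$ in KL divergence (Hoff et al., 2023). This is a *proper agnostic learning* problem: given $N$ samples, output a Kronecker product that is almost as good as the best one. Two lines of work bear on it.

1. The theory of the **well-specified model**. Let $m\ge n$ and let $H$ be a Kronecker product. Franks et al. (2026) show that maximum likelihood is accurate with $(m/n)\operatorname{polylog}m$ samples, whatever the condition number. He and Cheng (2026) improve the corresponding threshold for tensors. This theory uses that a whitened sample has independent entries, which makes the likelihood strongly convex along geodesics near the truth. For general $H$, whitened entries can be strongly correlated and the curvature can be arbitrarily small. The closest result in that setting is by Sung and Hoff (2025). They prove convergence for $N\asymp mn$ when the whitened covariance is a low-rank perturbation of a multiple of the identity.

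2. The theory of **misspecified likelihood** (Takeuchi, 1976; White, 1982). As $N\to\infty$, the excess KL divergence of maximum likelihood is governed by an *effective number of parameters* $\operatorname{tr}(J^{-1}\Omega)$, where $J$ is the Hessian and $\Omega$ is the covariance of the score. This can far exceed the true number of parameters. Improper estimators avoid the inflation in several models (Mourtada and Gaïffas, 2022), but they leave the model class and would not supply Kronecker factors.

To our knowledge, it has been open whether the small sample complexity of the well-specified model extends to arbitrary $H$. We show that it does, at a logarithmic price that cannot be avoided. Our results are the following.

1. **A commutator inequality.** We bound a sum of "effective resistances" for an arbitrary commutator Laplacian (Theorem 3.1). It implies that the effective number of parameters is $O(m^2\log m)$ for every $H$, while the true number is $\Theta(m^2)$.

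2. **TrimNewton: a fast rate from few samples.** We reach excess loss $\varepsilon$ per entry with $O(\frac mn\log m\log^2\kappa/\varepsilon)$ samples (Theorem 4.1). For $N\gtrsim m^3$, maximum likelihood itself has excess loss $O(\frac mn\log m/N)$, with no dependence on $\kappa$ (Theorem 5.1).

3. **Both logarithms are necessary.** We prove two lower bounds that apply to every proper estimator (Theorems 6.1 and 6.2).

For $m=n$, these results give the following sample complexities.

| Regime | Sample complexity |
|---|---|
| $\kappa\ge2$ fixed, $\varepsilon\le c/\log^2n$ | $\Theta(\log n/\varepsilon)$ |
| $\kappa\ge2$, $(\log\kappa)/n\le\varepsilon\le c/\log^2n$ | $\Omega(\log(n\kappa)/\varepsilon)$ and $O(\log n\log^2\kappa/\varepsilon)$ |
| $\kappa$ unrestricted, $\varepsilon$ fixed | $\Theta(n)$ |
| $\kappa$ unrestricted, $\varepsilon\le c/n^3$ | $\Theta(\log n/\varepsilon)$ |

Section 2 defines the problem and collects tools. Section 3 proves the commutator inequality. Sections 4 and 5 derive the two upper bounds from it, and Section 6 contains the lower bounds.

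## 2 Setting and Background

We begin with the loss, then expand it locally, and finally state two concentration bounds.

*Notation.* Throughout, $m\ge n$, $m\ge2$, $d:=m+n$ and $\rho:=m/n$. We write $|M|$ for the determinant, $\|M\|$ for the operator norm, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Square roots are symmetric, logarithms are natural, and $0/0:=0$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Excess Loss

Let $X\in\mathbb R^{m\times n}$ be centered Gaussian, and let $H$ be the covariance of $\operatorname{vec}(X)$. We write a Kronecker product as $K=Q^{-1}\otimes P^{-1}$, with positive definite $P\in\mathbb R^{m\times m}$ and $Q\in\mathbb R^{n\times n}$. Its loss is
$$\ell(P,Q):=\frac{\operatorname{tr}(HK^{-1})+\log|K|}{mn}=\frac{\mathbb E\operatorname{tr}(PXQX^T)}{mn}-\frac{\log|P|}{m}-\frac{\log|Q|}{n}.$$
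For $H\succ0$, this equals $\frac2{mn}D_{\rm KL}(\mathcal N(0,H)\,\|\,\mathcal N(0,K))$ up to a term that does not depend on $K$. The *excess loss* is $\Delta:=\ell-\inf\ell$.

Let $\mathcal H_\kappa$ be the set of $H\succeq0$ for which $\ell$ has a minimizer $K_*$ of condition number at most $\kappa$. The union $\mathcal H_\infty$ of these sets contains every $H\succ0$ (Hoff et al., 2023).

The *sample complexity* $N(\varepsilon,\kappa)$ is the least $N$ for which some estimator achieves $\Delta\le\varepsilon$ with probability at least $2/3$ for every $H\in\mathcal H_\kappa$. The estimator sees $N$ independent copies of $X$, may be randomized, and may output any Kronecker product.

### 2.2 Local Coordinates

Fix $(P,Q)$. Define the whitened sample, its two marginals, and their size:
$$G:=\frac{P^{1/2}XQ^{1/2}}{\sqrt{mn}},\qquad M_1:=\mathbb E\,GG^T,\qquad M_2:=\mathbb E\,G^TG,\qquad\sigma:=\max_i\|M_i\|.$$
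A *step* is a pair $Z=(U,V)$ of symmetric matrices. It leads to the point $(P^{1/2}e^UP^{1/2},\,Q^{1/2}e^VQ^{1/2})$, and every point is reached by some step. We also view $Z$ as the self-adjoint operator $ZG:=UG+GV$.

With $\varphi(z):=e^z-1-z$, the step changes the loss by
$$f(Z)=g(Z)+\mathbb E\langle G,\varphi(Z)G\rangle,\qquad g(Z):=\mathbb E\langle G,ZG\rangle-\frac{\operatorname{tr}U}m-\frac{\operatorname{tr}V}n.\tag{1}$$
Thus $t\mapsto f(tZ)$ is convex, as observed by Wiesel (2012). The point $(P,Q)$ is a minimizer exactly when $g=0$, that is, when
$$M_1=I/m,\qquad M_2=I/n.\tag{2}$$

The Hessian is $\mathcal E(Z):=\mathbb E\|ZG\|_F^2$. We have $\varphi(z)\ge\min\{z^2,|z|\}/3$ for all $z$, and $\varphi(z)\le z^2$ for $|z|\le1$. So on the box $\mathcal B:=\{\|U\|,\|V\|\le1/2\}$,
$$g(Z)+\tfrac13\mathcal E(Z)\le f(Z)\le g(Z)+\mathcal E(Z).\tag{3}$$

Given a batch of $b$ samples, a hat means that $\mathbb E$ is replaced by the batch average. The gradient error and its squared norm relative to the Hessian are
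$$\xi:=\hat g-g,\qquad\nu:=\sup_Z\frac{\xi(Z)^2}{\mathcal E(Z)}.$$

### 2.3 Concentration

The next two lemmas follow from standard arguments, given in Appendix B.

**Lemma 2.1.** *Let $F$ be a centered Gaussian matrix with $p$ columns and arbitrarily correlated entries. Suppose $\|\mathbb EF^TF\|\le1$ and $\|\mathbb EFF^T\|\le v$, where $v\ge1$. For $0<\delta\le1$, the average of $b$ independent copies of $F^TF$ is within $\delta$ of its mean in operator norm, except with probability $2p\,e^{-b\delta^2/(32v)}$.*

**Lemma 2.2.** *Let $w(u,v):=\mathbb E(u^TGv)^2$ and $b\ge d$. With probability at least $0.95$, all $u,v$ satisfy $|\hat w(u,v)-w(u,v)|\le C\sqrt{d/b}\;w(u,v)$.*

## 3 A Commutator Inequality

Our main task is to bound $\nu$ without any lower bound on $\mathcal E$. For graph Laplacians, a bound of this kind is Foster's identity (1949): the weighted effective resistances of a connected graph sum to the number of vertices minus one, however small the spectral gap is. The following theorem plays that role for matrices.

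**Theorem 3.1.** *Let $A_1,\dots,A_r$ be antisymmetric and $B_1,\dots,B_r$ symmetric real $d\times d$ matrices. Then*
$$\sum_{j,k}\ \sup_{Y\in\mathbb R^{d\times d}}\frac{\langle B_j,[A_k,Y]\rangle^2}{\sum_l\|[A_l,Y]\|_F^2}\ \le\ 4d\log d\ \Big\|\sum_jB_j^2\Big\|.$$

The idea is to run a Brownian motion on the orthogonal group in the directions $A_k$. If the left side were large, its endpoint would retain much information about the whole driving path. But the endpoint is a vector of dimension $d^2$, which limits what a quadratic test can extract to about $\log d^2$. Nayak (1999) uses dimension in the same way to bound quantum random access codes. We implement the idea with a continuous-time form of the trace exponential supermartingale of Oliveira (2009) and Tropp (2011).

*Proof.* By scaling, assume $\|\sum_jB_j^2\|=1$. The operators $\partial_kY:=[A_k,Y]$ are antisymmetric on $\mathbb R^{d\times d}$ and map symmetric matrices to symmetric matrices. Put $\mathcal L:=-\sum_k\partial_k^2\succeq0$.

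Each $\partial_kB_j$ is orthogonal to $\ker\mathcal L$, so the $(j,k)$ supremum equals $\langle\partial_kB_j,\mathcal L^+\partial_kB_j\rangle$. The left side of the theorem is therefore $\lim_{T\to\infty}\tau_T$, where
$$\tau_T:=\sum_{j,k}\int_0^T\|Y_{jk}(t)\|_F^2\,dt,\qquad Y_{jk}(t):=e^{-(T-t)\mathcal L/2}\,\partial_kB_j.$$
Fix $T$. Let $W_1,\dots,W_r$ be independent Brownian motions, and let
$$dO_t=\sum_kA_kO_t\,dW_k+\tfrac12\sum_kA_k^2O_t\,dt,\qquad O_0=I.$$
For fixed $Y$, Itô's formula gives
$$d(O_t^TYO_t)=-\sum_kO_t^T(\partial_kY)O_t\,dW_k-\tfrac12O_t^T(\mathcal LY)O_t\,dt.\tag{4}$$
Taking $Y=I$ shows that $O_t$ is orthogonal.

For symmetric $Y,B$, let $[Y|B]$ denote the self-adjoint operator $R\mapsto YRB$ on $\mathbb R^{d\times d}$. Define
$$\mathcal M_k(t):=\sum_j\big[Y_{jk}(t)\,\big|\,O_t^TB_jO_t\big],\qquad\mathcal M:=\sum_k\int_0^T\mathcal M_k\,dW_k,\qquad\mathcal V:=\sum_k\int_0^T\mathcal M_k^2\,dt.$$
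All integrands are adapted and bounded. We bound the top eigenvalue of $\mathcal M-\mathcal V/2$, and then test this operator on $O_T$.

*The top eigenvalue.* Let $\mathcal S_t$ be $\mathcal M-\mathcal V/2$ with both integrals stopped at time $t$. In an eigenbasis of $\mathcal S_t$ with eigenvalues $\lambda_\alpha$, the Itô drift of $\operatorname{tr}e^{\mathcal S_t}$ is
$$\frac12\sum_k\sum_{\alpha,\alpha'}(\mathcal M_k)_{\alpha\alpha'}^2\left(\int_0^1e^{u\lambda_\alpha+(1-u)\lambda_{\alpha'}}du-\frac{e^{\lambda_\alpha}+e^{\lambda_{\alpha'}}}2\right).$$
This is nonpositive by convexity. So $\operatorname{tr}e^{\mathcal S_t}$ is a nonnegative local supermartingale, and $\mathbb E\operatorname{tr}e^{\mathcal S_T}\le d^2$. Jensen's inequality gives $\mathbb E\lambda_{\max}(\mathcal S_T)\le2\log d$. Since $\|O_T\|_F^2=d$,
$$\mathbb E\langle O_T,\mathcal MO_T\rangle-\tfrac12\mathbb E\langle O_T,\mathcal VO_T\rangle\le2d\log d.\tag{5}$$

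*The first term.* Fix symmetric $Y,B$. Applying (4) to the time-dependent matrix $e^{-(T-t)\mathcal L/2}Y$ cancels the drift. Hence
$$\langle O_T,[Y|B]O_T\rangle=\operatorname{tr}(O_T^TYO_TB)=\text{const}+\sum_k\int_0^T\beta_{k,t}(Y,B)\,dW_k,$$
where
$$\beta_{k,t}(Y,B):=\big\langle Y,\ e^{-(T-t)\mathcal L/2}\,\partial_k(O_tBO_t^T)\big\rangle.$$
Both $[Y|B]$ and $\beta_{k,t}(Y,B)$ are bilinear. Expand the two arguments in the definition of $\mathcal M_k(t)$ in a fixed basis of the symmetric matrices, and apply the Itô isometry to each coefficient. This gives
$$\mathbb E\langle O_T,\mathcal MO_T\rangle=\sum_{j,k}\int_0^T\mathbb E\,\beta_{k,t}\big(Y_{jk}(t),\,O_t^TB_jO_t\big)\,dt=\tau_T.$$

*The second term.* The matrix $\mathcal M_k(t)O_T$ is the product of the block row $(Y_{jk}(t)O_T)_j$ and the block column $(O_t^TB_jO_t)_j$. The column has operator norm $1$. So $\|\mathcal M_k(t)O_T\|_F^2\le\sum_j\|Y_{jk}(t)\|_F^2$, and $\langle O_T,\mathcal VO_T\rangle\le\tau_T$ on every path.

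Now (5) gives $\tau_T/2\le2d\log d$. Let $T\to\infty$. ∎

The theorem controls the gradient error. We also need to bound how far the empirical Hessian can fall below the true one, which is measured by
$$\eta:=\sup_{Z\in\mathcal B}\big(\mathcal E(Z)-2\hat{\mathcal E}(Z)\big)\ge0.$$

**Corollary 3.2.** *At every point $(P,Q)$, a batch of size $b$ satisfies*
$$\mathbb E\nu\le\frac{4\sigma d\log d}b,\qquad\mathbb E\eta\le\frac{C\sigma d\log d}b.$$

*Proof.* Write $G=\sum_k\gamma_kG_k$ with fixed matrices $G_k$ and independent standard normal $\gamma_k$. Then $\operatorname{Var}\langle G,ZG\rangle=2\sum_{j,k}\langle G_j,ZG_k\rangle^2$. The functional $\xi$ vanishes on the kernel of $\mathcal E$. Summing over an $\mathcal E$-orthonormal basis of a complement of the kernel gives
$$\mathbb E\nu=\frac2b\sum_{j,k}\sup_Z\frac{\langle G_j,ZG_k\rangle^2}{\mathcal E(Z)}.$$
Set
$$A_k=\begin{pmatrix}0&G_k\\-G_k^T&0\end{pmatrix},\qquad B_j=\begin{pmatrix}0&G_j\\G_j^T&0\end{pmatrix},\qquad Y=\begin{pmatrix}-U&0\\0&V\end{pmatrix}.$$
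The matrix $[A_k,Y]$ has zero diagonal blocks, and its off-diagonal blocks are $ZG_k$ and $(ZG_k)^T$. Therefore
$$\langle B_j,[A_k,Y]\rangle=2\langle G_j,ZG_k\rangle,\qquad\sum_l\|[A_l,Y]\|_F^2=2\mathcal E(Z),\qquad\Big\|\sum_jB_j^2\Big\|=\sigma.$$
Theorem 3.1 now gives the first bound.

For the second bound, equip the steps with the norm $\|Z\|_2^2:=\|U\|_F^2+\|V\|_F^2$, so that $\|Z\|_2^2\le d/4$ on $\mathcal B$. The Gaussian operator $\mathcal A:Z\mapsto ZG$ satisfies $\|\mathcal A^TR\|_2^2\le\|RG^T\|_F^2+\|G^TR\|_F^2$. Hence $\|\mathbb E\mathcal A\mathcal A^T\|\le2\sigma$.

For $0<x\le1$, apply Lemma 2.1 to $F=\mathcal A(\mathbb E\mathcal A^T\mathcal A+2\sigma xI)^{-1/2}$, with $v=1/x$ and $\delta=1/2$. Except with probability $2d^2e^{-bx/128}$, every $Z$ satisfies
$$\mathcal E(Z)-\hat{\mathcal E}(Z)\le\tfrac12\mathcal E(Z)+\sigma x\|Z\|_2^2,$$
and then $\eta\le\sigma dx/2$. We also always have $\eta\le\mathbb E\|G\|_F^2\le n\sigma\le\sigma d/2$. Integrating the tail over $x\in(0,1]$ finishes the proof. ∎

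*Remark.* At a minimizer, $\sigma=1/n$. The effective number of parameters equals $\frac{mn}2\mathbb E\nu$ for $b=1$, so it is at most $4m^2\log(2m)$ for every $H\succ0$.

## 4 The TrimNewton Estimator

Corollary 3.2 applies at any point with $\sigma=O(1/n)$, and (3) is valid on a box of constant size. This suggests alternating two steps, each on a fresh batch. The first is a box-constrained Newton step, as used for deterministic scaling problems by Cohen et al. (2017) and Allen-Zhu et al. (2018). The second trims the large eigenvalues of the marginals to keep $\sigma$ small.

> **Algorithm 1: TrimNewton**
>
> **Input:** $\varepsilon\in(0,1]$, $\kappa\ge2$, and samples of $X$.
>
> Set $a:=2\kappa$, $s:=1/(288\log a)$ and $T:=\lceil s^{-1}\log(100\varepsilon^{-1}\log a)\rceil$.
>
> Rescale the data so that $\|X\|_F^2/mn$ averages to $1$ over $C$ initial samples. Set $P\gets I/a$ and $Q\gets I/a$.
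>
> **For** $t=1,\dots,T$:
>
> 1. *Newton step.* Draw $b_t:=\lceil C\rho(\log m)(s\varepsilon)^{-1}(1-s)^{(T-t)/2}\rceil$ samples. Take a step $\hat Z$ that minimizes $\hat g(Z)+4\hat{\mathcal E}(Z)$ over $Z\in\mathcal B$, subject to
> $$U^2\pm U\preceq2saP^{\mp1}-\tfrac s2I,\qquad V^2\pm V\preceq2saQ^{\mp1}-\tfrac s2I.\tag{6}$$
> Stop if there is no feasible step.
>
> 2. *Trim step.* Draw $\lceil C\log(mT)\rceil$ samples and compute $\hat M_1,\hat M_2$ at the new point. Let $D_i$ be $\frac n4\hat M_i$ with all eigenvalues below $1$ raised to $1$. Set $P\gets P^{1/2}D_1^{-1}P^{1/2}$ and $Q\gets Q^{1/2}D_2^{-1}Q^{1/2}$.
>
> **Output:** $(P,Q)$, with the initial rescaling undone.

By taking Schur complements, each Newton step becomes a semidefinite program of polynomial size. The constraints (6) keep the iterates within distance $O(\log\kappa)$ of a minimizer.

**Theorem 4.1.** *For every $H\in\mathcal H_\kappa$, Algorithm 1 achieves $\Delta\le\varepsilon$ with probability at least $0.8$. Its number of samples is*
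$$O\!\left(\frac mn\cdot\frac{\log m\,\log^2\kappa}{\varepsilon}\right).$$

*Proof. Initialization.* Apply Lemma 2.1 to the column $F=\operatorname{vec}(X)/\sqrt{\operatorname{tr}H}$. With probability at least $0.95$, the rescaled data have $\operatorname{tr}H/mn\in[1/2,2]$. We condition on this event.

By (2), $\operatorname{tr}(HK_*^{-1})=mn$, so $\operatorname{tr}H/mn$ lies between the extreme eigenvalues of $K_*$. Hence the spectrum of $K_*$ lies in $[1/a,a]$. Choose its factors so that $\|Q_*\|=1$. Then $P_*^{\pm1},Q_*^{\pm1}\preceq aI$. Equation (2) also says $\mathbb EXQ_*X^T=nP_*^{-1}$ and $\mathbb EX^TP_*X=mQ_*^{-1}$, so
$$\|\mathbb EXX^T\|,\ \|\mathbb EX^TX\|\le a^2m.\tag{7}$$
The starting point has $\Delta\le4\log a$. It also satisfies the invariant
$$P,Q\preceq4aI,\qquad P^{-1},Q^{-1}\preceq(5a^3/s)I,\qquad\sigma\le5/n.\tag{8}$$
We now analyze one round that starts from a point satisfying (8).

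*The Newton step makes progress.* Let $Z_*=(U_*,V_*)$ be the step leading to $(P_*,Q_*)$. Then $e^{\pm U_*}\preceq aP^{\mp1}$, and likewise for $V_*$. Since $a\ge4$,
$$\|U_*\|,\|V_*\|\le\log(5a^4/s)\le12\log a=\frac1{24s}.$$
So $12sZ_*\in\mathcal B$.

For real $u$ with $|su|\le1/2$, the number $su+s^2u^2$ is at most $\frac s2(e^u-1)$ if $u\le0$, and at most $\frac{3s}2(e^u-1)$ if $u\ge0$. In both cases it is at most $2se^u-s/2$. Applying this to the eigenvalues of $\pm U_*$ and $\pm V_*$ shows that $sZ_*$ satisfies (6).

By (3) and the inequality $|\xi(Z)|\le\mathcal E(Z)+\nu/4$,
$$f(\hat Z)\le\hat g(\hat Z)+2\mathcal E(\hat Z)+\frac\nu4\le\hat g(\hat Z)+4\hat{\mathcal E}(\hat Z)+2\eta+\frac\nu4.$$
Replacing $\hat Z$ by the feasible step $sZ_*$ can only increase the right side. That step does not depend on the batch, and (3) and convexity give
$$g(sZ_*)+4\mathcal E(sZ_*)=\tfrac1{12}\Big(g(12sZ_*)+\tfrac13\mathcal E(12sZ_*)\Big)\le\tfrac1{12}f(12sZ_*)\le sf(Z_*)=-s\Delta.$$
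By Corollary 3.2, the excess loss $\Delta'$ after the step therefore satisfies
$$\mathbb E\Delta'\le(1-s)\Delta+\frac{C\rho\log m}{b_t}.\tag{9}$$

Since $e^{\pm U}\preceq I\pm U+U^2$ on $\mathcal B$, the constraints (6) bound the new $P^{\pm1}$ by $(1-s/2)P^{\pm1}+2saI$. The same holds for $Q$. A step in $\mathcal B$ multiplies $\sigma$ by at most $e$. So after the Newton step,
$$P,Q\preceq4aI,\qquad P^{-1},Q^{-1}\preceq(5a^3/s-2a^3)I,\qquad\sigma\le14/n.$$

*The trim step restores the invariant.* By Lemma 2.1 and (7), the following hold except with probability $1/(20T)$:

- $\|\hat M_i-M_i\|\le1/n$ for $i=1,2$;
- the batch averages of $XX^T$ and $X^TX$ have norm at most $2a^2m$.

Call the round *good* in that case, and assume it is good.

Trimming decreases $P$ and $Q$. Since $D_1\preceq I+\frac n4\hat M_1$, it increases $P^{-1}$ by at most the batch average of $XQX^T/4m$, which is at most $2a^3I$. The same holds for $Q^{-1}$.

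Up to orthogonal factors, the new whitened sample is $G'=D_1^{-1/2}GD_2^{-1/2}$. Its marginals are at most $D_i^{-1/2}M_iD_i^{-1/2}\preceq(5/n)I$. So (8) holds again.

*The trim step does not increase the loss.* We have $\mathbb E\|G'\|_F^2\le\operatorname{tr}(D_i^{-1}M_i)$ for both $i$. Averaging these two bounds, the loss changes by at most
$$\sum_{i=1,2}\Big(\frac{\log|D_i|}n-\frac12\operatorname{tr}\big((I-D_i^{-1})M_i\big)\Big)\le\frac1n\sum_y\Big(\log y-\frac12\Big(1-\frac1y\Big)(4y-1)\Big).$$
Here $y$ runs over the eigenvalues of $D_1,D_2$ that exceed $1$. Each summand is at most $(y-1)-\frac32(y-1)\le0$.

*Conclusion.* Since $\Delta\ge0$, we may iterate (9) while discarding the event that some round is not good. Using $\sum_t(1-s)^{(T-t)/2}\le2/s$, the output satisfies
$$\mathbb E\big[\Delta\cdot\mathbf 1_{\text{all rounds good}}\big]\le4(1-s)^T\log a+\sum_{t=1}^T(1-s)^{T-t}\frac{C\rho\log m}{b_t}\le\frac{2\varepsilon}{25},$$
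provided the constant in $b_t$ is large enough. By Markov's inequality, the total failure probability is at most $0.05+0.05+0.08$.

The number of samples is $O(\rho\log m/(s^2\varepsilon)+T\log(mT))$, and the first term dominates. ∎

*Remark (quantization).* Birnick and Saab (2026) prove that, for Gaussian weights and a Hessian $H\succ0$, the high-rate distortion of their two-sided quantizer is proportional to
$$\Phi(H,K)=\frac{\operatorname{tr}(HK^{-1})}{mn}\left(\frac{|K|}{|H|}\right)^{1/mn}.$$
They also note that $\log\Phi$ is $2/mn$ times the KL divergence minimized over the scale of $K$. So the output of Algorithm 1 gives distortion within a factor $e^\varepsilon$ of the best choice of $K$. If $H=\frac1r\sum_kx_kx_k^T\otimes y_ky_k^T$, the required samples are the Gaussian sketches $r^{-1/2}\sum_k\gamma_ky_kx_k^T$.

## 5 Maximum Likelihood Without a Condition Number

Once $N$ is at least a constant multiple of $m$, no bound on $\kappa$ is needed. It suffices to minimize the empirical loss $\hat\ell$.

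**Theorem 5.1.** *Let $H\in\mathcal H_\infty$ and $N\ge Cm$. With probability at least $0.9$, the loss $\hat\ell$ is bounded below, and every $(P,Q)$ with $\hat\ell(P,Q)\le\inf\hat\ell+\zeta$ satisfies*
$$\Delta\le3\zeta+C\,\frac mn\cdot\frac{\log m}N\left(1+\sqrt{m^3/N}\right).$$

*Proof.* Use local coordinates at a minimizer of $\ell$, where $g=0$ and $\sigma=1/n$. With probability at least $0.9$, we have $\nu\le C\rho\log m/N$, and Lemma 2.2 holds with relative error $\delta=C\sqrt{d/N}\le1/12$.

Fix any step $Z=(U,V)$. Let $(x_i,u_i)$ be the eigenpairs of $U$, and $(y_j,v_j)$ those of $-V$. Put $z_{ij}:=x_i-y_j$ and $w_{ij}:=w(u_i,v_j)$. By (1),
$$f(Z)=\sum_{i,j}w_{ij}\varphi(z_{ij}),\qquad\hat f(Z)\ge\xi(Z)+(1-\delta)f(Z).$$
The step may be long, so we cut it into pieces.

The $d$ numbers $x_i,y_j$ divide their convex hull into gaps. Let $I_0$ be the union of the gaps longer than $12\delta$. Partition the rest of the hull into sets $I_1,\dots,I_q$ of measure at most $1$, where $q\le1+12\delta d$. Let $h_k$ be an antiderivative of the indicator of $I_k$, and set
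$$Z_k:=\big(h_k(U),\,-h_k(-V)\big),\qquad z^k_{ij}:=h_k(x_i)-h_k(y_j).$$
For fixed $i,j$, the numbers $z^k_{ij}$ share a sign and sum to $z_{ij}$. In particular, $\xi(Z)=\sum_{k=0}^q\xi(Z_k)$.

If $z^0_{ij}\ne0$, then $|z_{ij}|>12\delta$, and so $|z^0_{ij}|\le|z_{ij}|\le\varphi(z_{ij})/(4\delta)$. Therefore
$$|\xi(Z_0)|\le\delta\sum_{i,j}w_{ij}|z^0_{ij}|\le\tfrac14f(Z).$$
For the other pieces, $\sum_{k\ge1}(z^k_{ij})^2\le\min\{z_{ij}^2,|z_{ij}|\}\le3\varphi(z_{ij})$. By Cauchy–Schwarz,
$$\sum_{k\ge1}|\xi(Z_k)|\le\Big(q\nu\sum_{k\ge1}\mathcal E(Z_k)\Big)^{1/2}\le\sqrt{3q\nu f(Z)}\le\tfrac13f(Z)+\tfrac94q\nu.$$
Altogether, $\hat f(Z)\ge\frac13f(Z)-\frac94q\nu$ for every $Z$. So $\hat\ell$ is bounded below. The points in the theorem have $\hat f(Z)\le\zeta$, and thus $\Delta=f(Z)\le3\zeta+7q\nu$. ∎

*Remark.* Lemma 2.2 also shows that the trace term of $\hat\ell$ is within a factor $1\pm\delta$ of that of $\ell$ everywhere. Take a point within $\delta$ of $\inf\hat\ell$ and rescale it optimally, so that its empirical trace term equals $1$. It then has $\Delta\le4\delta$. Hence $N(\varepsilon,\infty)=O(m)$ for fixed $\varepsilon$.

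## 6 Lower Bounds

In this section $m=n$. We write $X=\sqrt n\,X_0$, so that
$$n\,\ell(P,Q)=\mathbb E\operatorname{tr}(PX_0QX_0^T)-\log|PQ|.$$
Call a random matrix $Y$ *balanced* if $\mathbb EYY^T=\mathbb EY^TY=I$. By (2), the point $(P,Q)$ is a minimizer exactly when $P^{1/2}X_0Q^{1/2}$ is balanced.

### 6.1 The Condition Number

**Theorem 6.1.** *Let $\kappa\ge C$ and $1\le N\le n/9$. For every estimator there is an $H\in\mathcal H_\kappa$ on which $\Delta\ge c(\log\kappa)/N$ with probability at least $1/2$. Consequently,*
$$N(\varepsilon,\kappa)\ge c\min\{n,\ (\log\kappa)/\varepsilon\}.$$

The construction has about $n/(8N)$ blocks, each with a hidden subspace that $N$ samples cannot locate. Not knowing it forces the estimator to pay about $\log\kappa$ per block.

*Proof. The instance.* Put $t:=\kappa^{1/8}$, $h:=4N$ and $q:=\lfloor n/(2h+1)\rfloor\ge n/(18N)$. Choose $q$ disjoint blocks of $2h+1$ coordinates. Block $i$ consists of one coordinate vector $e_i$ and the span $L_i$ of the other $2h$.

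Let $J$ be the diagonal matrix equal to $\sqrt{1/2}$ on each $e_i$, to $\sqrt{1-1/(4h)}$ on each $L_i$, and to $1$ elsewhere. Take independent $\gamma\sim\mathcal N(0,1)$ and $x_i,y_i\sim\mathcal N(0,I_{L_i}/(4h))$. Then
$$Y:=\gamma J+\sum_i(x_ie_i^T+e_iy_i^T)$$
is balanced.

Independently for each $i$, choose a uniformly random orthogonal splitting $L_i=L_i^+\oplus L_i^-$ into two subspaces of dimension $h$. These splittings are the hidden parameter. Let $S$ equal $t^{\pm1}$ on $L_i^\pm$ and $1$ elsewhere. It commutes with $J$. The data are
$$X_0:=SYS^{-1}=\gamma J+\sum_i\big((Sx_i)e_i^T+e_i(S^{-1}y_i)^T\big).$$
The point $(S^{-2},S^2)$ is a minimizer. Its loss is $1$, and its Kronecker product has condition number $t^8=\kappa$.

Let $(P,Q)$ be the estimator's output. Write $P[v]:=v^TPv$ and $\tilde Q:=JQJ$, and let $\mu_1,\dots,\mu_n$ be the eigenvalues of $P\tilde Q$. Since $\log|J^2|\ge-2q$,
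$$n\Delta\ge\sum_k(\mu_k-1-\log\mu_k)-2q+\Gamma,\tag{10}$$
where, with $\Pi_i^\pm$ the projection onto $L_i^\pm$,
$$\Gamma:=\frac{t^2}{4h}\sum_i\Big(Q[e_i]\operatorname{tr}(P\Pi_i^+)+P[e_i]\operatorname{tr}(Q\Pi_i^-)\Big).$$

*What the data leave undetermined.* The samples reveal $2N$ vectors in $L_i$. Let $R_i$ be their orthogonal complement in $L_i$. Condition on the data and on the output. A rotation of $R_i$ changes neither the prior nor the likelihood, so the conditional law of the splitting is invariant under such rotations.

Both spaces $L_i^\pm\cap R_i$ have dimension at least $h-2N=h/2$. Choose $h/2$ orthonormal vectors uniformly at random in each of them. By invariance, each of these vectors is conditionally uniform on the unit sphere of $R_i$. Evaluating the traces in $\Gamma$ only on these vectors bounds $\Gamma$ below by a sum of nonnegative quadratic forms.

Each such form falls below $c$ times its mean with probability at most $1/4$ (Appendix B.3). By Markov's inequality, with probability at least $1/2$ the forms that do so account for at most half of the total mean. On that event,
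$$\Gamma\ge ct^2\sum_i\mathbb E_{u}\big(Q[e_i]P[u]+P[e_i]Q[u]\big),$$
where $u$ is uniform on the sphere of $R_i$.

Pick a unit vector $u_i\in R_i$ at which the $i$th integrand is at most its mean. Put $\omega(v):=(P[v]\,\tilde Q[v])^{1/2}$. We have $Q[v]\ge\tilde Q[v]$ for $v=e_i$ and $v=u_i$, so the AM–GM inequality gives
$$\Gamma\ge ct^2\sum_i\omega(e_i)\,\omega(u_i).\tag{11}$$

*Few of the factors can be small.* Let $j$ be the number of $\mu_k$ below $1/t$. Suppose that $p$ of the orthonormal vectors $e_i,u_i$ have $\omega\le t^{-1/2}/2$, and let $\Pi$ project onto their span. The matrix
$$P^{1/2}\Pi\tilde Q^{1/2}=\big(P^{1/2}\Pi P^{-1/2}\big)\big(P^{1/2}\tilde Q^{1/2}\big)$$
is a sum of $p$ rank-one matrices, and its nuclear norm is at most $p\,t^{-1/2}/2$.

The first factor on the right is the identity on a subspace of dimension $p$. The second is invertible and multiplies lengths by at least $t^{-1/2}$ on a subspace of codimension $j$. So the product has at least $p-j$ singular values of size at least $t^{-1/2}$. It follows that $p\le2j$.

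If $j\le q/4$, then at least $q/2$ terms in (11) exceed $1/(4t)$, and $\Gamma\ge cqt$. If $j>q/4$, then the sum in (10) is at least $\frac q4(\log t-1)$. For $t\ge C$, both cases give $n\Delta\ge\frac q8\log t$.

This holds with probability at least $1/2$ on average over the splittings, and hence for at least one choice of them. ∎

*Remark.* The covariance above is singular, but this is not essential. Samples from $H+\lambda I$ can be simulated from samples from $H$, and the excess loss for $H+\lambda I$ is at least $\Delta-\lambda\|K_*^{-1}\|$. Taking $\lambda=c/(n\kappa)$ gives the same lower bound on positive definite covariances of condition number $O(n^3\kappa^2)$.

### 6.2 The Dimension

**Theorem 6.2.** *For $n\ge2$, $2\le\kappa\le\infty$ and $\varepsilon\le c$,*
$$N(\varepsilon,\kappa)\ge\frac c\varepsilon\min\left\{\log n,\ \frac{\log\kappa}{\sqrt\varepsilon}\right\}.$$

We embed unstructured covariance estimation in dimension about $\log n$ into the problem. The embedding uses exterior multiplication, which is a known extremal example for noncommutative rank (Derksen and Makam, 2018).

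*Proof.* Let $r=2p+1\le\log_2n$ and $w:=\binom rp\le n$. For $x\in\mathbb R^r$, let $Y(x)$ be the $w\times w$ matrix of the map
$$\Lambda^p\mathbb R^r\to\Lambda^{p+1}\mathbb R^r,\qquad\alpha\mapsto\frac{x\wedge\alpha}{\sqrt{p+1}}.$$
Every $p$-subset of $\{1,\dots,r\}$ has $p+1$ one-element extensions, and every $(p+1)$-subset has $p+1$ one-element deletions. So $Y(x)$ is balanced when $x\sim\mathcal N(0,I)$. For $\Sigma\succ0$, we also have
$$Y(\Sigma^{1/2}x)=(\Lambda^{p+1}\Sigma)^{1/2}\,Y(x)\,(\Lambda^p\Sigma)^{-1/2}.$$

Draw $x\sim\mathcal N(0,\Sigma)$. Let $X_0$ be block diagonal with $q:=\lfloor n/w\rfloor$ identical copies of $Y(x)$. On the remaining coordinates, let it be $\gamma I$ for an independent standard normal $\gamma$. A minimizer is given by $P=(\Lambda^{p+1}\Sigma)^{-1}$ and $Q=\Lambda^p\Sigma$ on each copy, and the identity elsewhere. Since $\binom{r-1}p-\binom{r-1}{p-1}=w/r$,
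$$\min\ell=1+\frac{qw}{nr}\log|\Sigma|,\qquad\frac{qw}n\ge\frac12.$$

Fix any $(P,Q)$ and write $\Delta_\Sigma$ for its excess loss. Its loss is affine in $\Sigma$. The function $-\log|\Sigma|$ is $\frac14$-strongly convex on $0\prec\Sigma\preceq2I$. On this set, therefore,
$$\Delta_\Sigma+\Delta_{\Sigma'}\ge\Delta_\Sigma+\Delta_{\Sigma'}-2\Delta_{(\Sigma+\Sigma')/2}\ge\frac{\|\Sigma-\Sigma'\|_F^2}{32r}.\tag{12}$$

For $r\ge C$, there are $e^{cr^2}$ symmetric matrices $S$ with $\|S\|\le1$ and pairwise squared Frobenius distance at least $cr$. Indeed, at least half of all symmetric sign matrices have norm at most $C\sqrt r$, and we can take a greedy Hamming packing among them and rescale.

Consider the hypotheses $\Sigma=I+\delta S$ with $\delta:=C\sqrt\varepsilon\le1/2$. By (12), no output has excess loss at most $\varepsilon$ under two of them. So a successful estimator identifies $S$ with probability at least $2/3$. Each hypothesis has $D_{\rm KL}(\mathcal N(0,\Sigma)\|\mathcal N(0,I))\le\delta^2r/2$. Fano's inequality gives $N\delta^2r\ge cr^2$, that is, $N\ge cr/\varepsilon$.

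The minimizers have condition number at most $(\frac{1+\delta}{1-\delta})^r\le e^{3\delta r}$. We may thus take $r$ to be the largest odd integer not exceeding $\min\{\log_2n,\ (\log\kappa)/(3\delta)\}$.

If this minimum is bounded by a constant, we only need $N\ge c/\varepsilon$. For that, use $r=1$ and $\Sigma=1\pm\delta$. The minimizers then have condition number $1$, and the bound follows from (12) and Pinsker's inequality. ∎

*Remark.* The logarithm in Theorem 5.1 comes only from Theorem 3.1. So Theorem 6.2 also shows that the factor $\log d$ in the commutator inequality has the right order.

## A Limitations

When both $n$ and $\kappa$ grow, we do not determine the exact logarithmic factor. In the second regime of the table in Section 1, it lies between $\log(n\kappa)$ and $\log n\log^2\kappa$. The lower bounds are proved only for square matrices.

The upper bounds assume Gaussian samples, so they cover Gaussian sketches of a Fisher matrix but not individual rank-one gradients. Algorithm 1 needs an upper bound on $\kappa$, and its constants are not tuned for practice. The reduction to commutators uses that there are two Kronecker factors.

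## B Technical Details

### B.1 Proof of Lemma 2.1

Write $F=\sum_k\gamma_kF_k$ and $Y:=F^TF$. We follow the pairing argument of Buchholz (2001). By Wick's formula, $\mathbb EY^q$ is a sum over $(2q-1)!!$ pairings. Each contributes the sum of $F_{k_1}^TF_{k_2}\cdots F_{k_{2q}}$ over the indices that agree within each pair.

Read such a term from right to left, keeping one tensor factor for every index that has appeared exactly once. The first occurrence of an index acts as $x\mapsto\sum_ke_k\otimes F_kx$. The second acts as $\sum_ke_k\otimes x_k\mapsto\sum_kF_kx_k$. At odd positions, $F_k^T$ replaces $F_k$. All these maps have norm at most $\sqrt v$, and the two outermost ones have norm at most $1$. Hence
$$\|\mathbb EY^q\|\le(2q-1)!!\,v^{q-1}\le2^qq!\,v^{q-1}.$$

For $|\theta|\le1/(4v)$, summing the exponential series gives
$$\log\mathbb Ee^{\theta Y}\preceq\mathbb Ee^{\theta Y}-I\preceq\theta\,\mathbb EY+8\theta^2vI.$$
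Lieb's theorem implies $\mathbb E\operatorname{tr}e^{S+\theta Y}\le\operatorname{tr}\exp(S+\log\mathbb Ee^{\theta Y})$ for every fixed symmetric $S$ (Tropp, 2012). Applying this once for each sample,
$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum_{i=1}^b(Y^{(i)}-\mathbb EY)\Big)\le p\,e^{8b\theta^2v}.$$
Markov's inequality with $\theta=\pm\delta/(16v)$ proves the lemma. ∎

### B.2 Proof of Lemma 2.2

Write $u^TGv=\langle\gamma,\alpha(u,v)\rangle$, where $\gamma$ is standard normal and $\alpha$ is bilinear. If $\alpha(u,v)=0$ there is nothing to prove. Let $\mathcal T$ be the set of normalized nonzero values of $\alpha$.

By Warren (1968), $k\ge d$ quadratic polynomials in $d$ variables realize at most $(Ck/d)^d$ positivity patterns. So the halfspaces $\{\gamma:\langle\gamma,\alpha\rangle>0\}$ with $\alpha\in\mathcal T$ have VC dimension $O(d)$.

Two such halfspaces differ on a set of Gaussian measure equal to their angle divided by $\pi$. The covering bound for VC classes therefore gives $\mathcal T$ an $x$-net of size $(C/x)^{Cd}$ for every $x\in(0,1)$. Dudley's entropy integral then bounds $\mathbb E\sup_{\alpha\in\mathcal T}|\langle\gamma,\alpha\rangle|$ by $C\sqrt d$ (Vershynin, 2018, Chapter 8).

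Let $\Gamma$ be the standard Gaussian matrix whose $b$ rows are the sampled vectors $\gamma$. The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that
$$\mathbb E\sup_{\alpha\in\mathcal T}\big|\,\|\Gamma\alpha\|_2-\sqrt b\,\big|\le C\,\mathbb E\sup_{\alpha\in\mathcal T}|\langle\gamma,\alpha\rangle|.$$
Since $\hat w/w=\|\Gamma\alpha\|_2^2/b$ and $b\ge d$, Markov's inequality proves the lemma. ∎

### B.3 Quadratic Forms on the Sphere

Let $M\succeq0$ be a $k\times k$ matrix with trace $1$, and let $\gamma\in\mathbb R^k$ be standard normal. For $\lambda>0$ we have $\mathbb Ee^{-\lambda\gamma^TM\gamma}\le(1+2\lambda)^{-1/2}$. Taking $\lambda=1/(2x)$ gives $\Pr(\gamma^TM\gamma\le x)\le\sqrt{ex}$, which equals $1/8$ for $x=1/(64e)$. Also $\Pr(\|\gamma\|_2^2\ge8k)\le1/8$.

For the uniform unit vector $u=\gamma/\|\gamma\|_2$, it follows that $u^TMu\ge1/(512ek)$ with probability at least $3/4$. Since $\mathbb E\,u^TMu=1/k$, this is the bound used in Theorem 6.1.
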